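\documentclass[english]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\0}{{\mathbf{0}}}
\newcommand{\h}{{\mathbf{h}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\w}{{\mathbf{w}}}
\newcommand{\x}{{\mathbf{x}}}
\newcommand{\y}{{\mathbf{y}}}
\newcommand{\z}{{\mathbf{z}}}
\newcommand{\A}{{\mathbf{A}}}
\newcommand{\I}{{\mathbf{I}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ol}{\overline}

\begin{document}
\title{A short proof of the Song--Xia restricted isometry condition for $\ell_q$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Xia proved that $\ell_q$ minimization recovers $k$-sparse signals exactly, and approximately sparse signals stably, whenever the restricted isometry constant satisfies $\delta_{(s^q+1)k}<1/\sqrt{s^{q-2}+1}$. Their proof extends that of Cai and Zhang for $q=1$. It uses a convex decomposition into many sparse vectors and a quadratic identity with tuned parameters. We give a short, self-contained proof that needs neither. The tail of the error is replaced by one greedily chosen sparse vector, and a spectral norm bound then gives the threshold. The proof covers all $0<q\le1$ and $s>0$ at once and gives the original error constants for both noise models.
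\end{abstract}

\section{Introduction}\label{sec:intro}
Compressed sensing asks when a signal $\x\in\bbR^p$ can be reconstructed from $\y=\A\x$, where $\A\in\bbR^{n\times p}$ has far fewer rows than columns. The signal is assumed to be $k$-sparse, meaning that the number $\|\x\|_0$ of its nonzero entries is at most $k$, or to be close to such a vector. A common substitute for minimizing $\|\cdot\|_0$ is \emph{$\ell_q$ minimization} with $0<q\le1$:
\begin{equation}\label{eq:lq}
\min_{\bv\in\bbR^p}\|\bv\|_q^q\qquad\text{s.t.}\qquad \y-\A\bv\in\cB .
\end{equation}
Here $\cB=\{\0\}$ for exact measurements, and a larger set $\cB$ allows for noise. Guarantees for \eqref{eq:lq} are often expressed through the \emph{restricted isometry property (RIP)} of Cand\`es and Tao \cite{CT}.

\begin{definition}\label{def:rip}
For a positive integer $m$, the \emph{restricted isometry constant (RIC)} $\delta_m$ of $\A$ is the least $\delta\ge0$ such that
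\[
(1-\delta)\|\bv\|_2^2\le\|\A\bv\|_2^2\le(1+\delta)\|\bv\|_2^2
\]
for every $m$-sparse $\bv$. For real $m>0$, put $\delta_m=\delta_{\lceil m\rceil}$.
\end{definition}

For $q=1$, sufficient conditions for recovery include $\delta_{2k}<\sqrt2-1$ in Cand\`es \cite{Candes}, $\delta_{2k}<4/\sqrt{41}$ in Andersson and Str\"omberg \cite{AS}, and $\delta_{tk}<\sqrt{(t-1)/t}$ in Cai and Zhang \cite{CZ}. The last one is sharp for $t\ge4/3$. Song and Xia \cite{SX} extended it to $0<q<1$ in the form
\begin{equation}\label{eq:ric}
\delta_{(s^q+1)k}<\frac{1}{\sqrt{s^{q-2}+1}},\qquad s>0.
\end{equation}
Later refinements of the RIC bounds for $q<1$, which are not our subject here, appear in Wen, Li and Zhu \cite{WLZ} and in Zhang and Li \cite{ZL}.

Every proof that we know of \eqref{eq:ric}, even for $q=1$, represents a point of a polytope as a convex combination of sparse vectors \cite[Lemma~1.1]{CZ} (see also Xu and Xu \cite{XX}). It then averages RIP inequalities over these vectors by means of a quadratic identity. Ranjan and Vidyasagar \cite{RV} streamlined this method for $q=1$ through the robust null space property. The decomposition is still a basic tool in the recent work of R.~Y.~Zhang \cite{RYZ} on the LASSO.

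In this paper we prove the theorems of Song and Xia without the decomposition or the identity. Let $\h$ be the recovery error and $\h_S$ its part on a suitable set $S$ of large entries. It is enough to bound
\[
\langle(\I-\A^{\top}\A)\h_S,\h\rangle .
\]
Once $\h_S$ is fixed, this is an affine function of the remaining entries of $\h$. It does not decrease when their mass is moved to the coordinates with the largest coefficients. The vector so obtained is sparse, and the RIP applies to it directly.

Section~\ref{sec:prelim} fixes notation and proves two elementary lemmas. Section~\ref{sec:main} states the theorems and compares the two proofs. Section~\ref{sec:proof} proves the theorems together, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
For $S\subseteq\{1,\dots,p\}$, we write $\ol S$ for its complement and $\bv_S$ for the vector that agrees with $\bv$ on $S$ and vanishes elsewhere. The support of $\bv$ is $\supp(\bv)$, and $\|\bv\|_q^q=\sum_i|v_i|^q$. ``Largest entries'' always refers to absolute values, with ties broken arbitrarily. The spectral norm of $\A$ is $\sigma(\A)$.

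The first lemma is a standard restatement of Definition~\ref{def:rip}; see \cite[Ch.~6]{FR}.

\begin{lemma}\label{lem:rip}
If $|\supp(\bu)\cup\supp(\bv)|\le m$, then
\[
\langle(\I-\A^{\top}\A)\bu,\bv\rangle\le\delta_m\|\bu\|_2\|\bv\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
The principal submatrix of $\I-\A^{\top}\A$ on the union of the supports is symmetric. By Definition~\ref{def:rip} its eigenvalues lie in $[-\delta_m,\delta_m]$, so its spectral norm is at most $\delta_m$.
\end{IEEEproof}

The second lemma is the greedy rule for the fractional knapsack problem \cite{Dantzig}.

\begin{lemma}\label{lem:greedy}
Let $\theta>0$ and $\bv,\w\in\bbR^p$ with $\|\bv\|_\infty\le\theta$. There is a $\lceil\|\bv\|_1/\theta\rceil$-sparse vector $\bu$, supported in $\supp(\bv)$, with
\[
\|\bu\|_2^2\le\theta\|\bv\|_1
\quad\text{and}\quad
\langle\w,\bv\rangle\le\langle\w,\bu\rangle .
\]
\end{lemma}
\begin{IEEEproof}
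We may assume $\bv\ne\0$. Go through $\supp(\bv)$ in order of nonincreasing $|w_i|$ and hand out the total mass $\|\bv\|_1$ in portions $|u_i|=\theta$, the last portion possibly smaller. There is room because $\|\bv\|_1\le\theta\|\bv\|_0$. Set the other entries of $\bu$ to zero, and choose signs so that $w_iu_i\ge0$. Then $\bu$ has the stated sparsity, and $\|\bu\|_2^2\le\theta\|\bu\|_1=\theta\|\bv\|_1$.

Let $j$ receive the last portion. For every $i\in\supp(\bv)$,
\[
(|w_i|-|w_j|)(|u_i|-|v_i|)\ge0,
\]
since both factors are nonnegative before $j$ and nonpositive after $j$. Summing and using $\|\bu\|_1=\|\bv\|_1$ gives $\langle\w,\bu\rangle\ge\sum_i|w_i||v_i|\ge\langle\w,\bv\rangle$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
Fix $0<q\le1$, $s>0$ and an integer $1\le k\le p$, and put
\[
N=(s^q+1)k,\qquad \delta=\delta_N,\qquad \gamma=\sqrt{s^{q-2}+1}\;\delta .
\]
Thus \eqref{eq:ric} says that $\gamma<1$. The number $N$ need not be an integer. Let $T$ index the $k$ largest entries of the signal $\x\in\bbR^p$, and let $\hat\x$ be any minimizer of \eqref{eq:lq}. The following are Theorems~1--3 of Song and Xia \cite{SX}, with the endpoint $q=1$ included. The first concerns exact measurements.

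\begin{theorem}\label{thm:1}
Let $\x$ be $k$-sparse, $\y=\A\x$ and $\cB=\{\0\}$. If \eqref{eq:ric} holds, then $\hat\x=\x$.
\end{theorem}

The other two allow an arbitrary signal and bounded noise.

\begin{theorem}\label{thm:2}
Let $\y=\A\x+\z$ with $\|\z\|_2\le\epsilon$, and let $\cB=\{\mathbf r:\|\mathbf r\|_2\le\eta\}$, where $\eta\ge\epsilon+\sigma(\A)\|\x_{\ol T}\|_2$. If \eqref{eq:ric} holds, then
\[
\|\hat\x-\x\|_2\le\frac{\sqrt{2(1+\delta)}}{1-\gamma}
\bigl(\epsilon+\eta+\sigma(\A)\|\x_{\ol T}\|_2\bigr)+\|\x_{\ol T}\|_2 .
\]
\end{theorem}

\begin{theorem}\label{thm:3}
Let $\y=\A\x+\z$ with $\|\A^{\top}\z\|_\infty\le\epsilon$, and let $\cB=\{\mathbf r:\|\A^{\top}\mathbf r\|_\infty\le\eta\}$, where $\eta\ge\epsilon+\sigma^2(\A)\|\x_{\ol T}\|_2$. If \eqref{eq:ric} holds, then
\[
\|\hat\x-\x\|_2\le\frac{\sqrt{2N}}{1-\gamma}
\bigl(\epsilon+\eta+\sigma^2(\A)\|\x_{\ol T}\|_2\bigr)+\|\x_{\ol T}\|_2 .
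\]
\end{theorem}

With $q=1$ and $s=t-1$, Theorem~\ref{thm:1} is the exact recovery theorem of Cai and Zhang \cite{CZ} for vectors.

Several parts of the proof below are inherited. The opening cone inequality and the closing noise estimates are standard and are used as in \cite{SX}. The idea of adding to the $k$ largest entries of the error all entries above a threshold comes from \cite{CZ,SX}. Pairing $\A\h$ with the image of the large entries of $\h$ appears already in \cite{Candes}, and also in the proof of the bound $4/\sqrt{41}$ \cite{AS}, \cite[Ch.~6]{FR}. Those proofs cut the tail into blocks according to the size of its own entries.

What changes is the central estimate. We order the tail coordinates by the entries of $(\I-\A^{\top}\A)\h_S$ and build one sparse vector. This simplifies the argument of \cite{SX} in four ways.
\begin{itemize}
\item The polytope lemma, proved in \cite{CZ} by induction on the support, is not needed. We only maximize one linear function, which Lemma~\ref{lem:greedy} does by sorting.
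\item The quadratic identity and its two tuned parameters disappear. The factor $\sqrt{s^{q-2}+1}$ comes from Pythagoras' theorem.
\item There are no entrywise powers of vectors and no reweighted matrix. The passage from $\ell_q$ to $\ell_1$ is the inequality $\min\{1,a\}\le a^q$.
\item Nonintegral $N$ requires no separate argument.
\end{itemize}
The first two points apply equally to the proof for $q=1$.

\section{Proofs}\label{sec:proof}
We derive one inequality for the error and then apply it to the three choices of $\cB$.

\begin{IEEEproof}[Proof of Theorems \ref{thm:1}--\ref{thm:3}]
Put $\z=\0$ in Theorem~\ref{thm:1}. Since $\y-\A\x_T=\z+\A\x_{\ol T}$, the hypotheses of each theorem make $\x_T$ feasible for \eqref{eq:lq}. Let $\h=\hat\x-\x_T$. All three conclusions are immediate if $\h=\0$, so assume $\h\ne\0$.

\emph{Step 1: the cone inequality.}
Minimality of $\hat\x$ and subadditivity of $|\cdot|^q$ give
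\[
\|\x_T\|_q^q\ge\|\x_T+\h\|_q^q\ge\|\x_T\|_q^q-\|\h_T\|_q^q+\|\h_{\ol T}\|_q^q .
\]
So $\|\h_{\ol T}\|_q^q\le\|\h_T\|_q^q$. If $K$ indexes the $k$ largest entries of $\h$, it follows that
\begin{equation}\label{eq:cone}
\|\h_{\ol K}\|_q^q\le\|\h_K\|_q^q .
\end{equation}
With $b=\min_{i\in K}|h_i|$, we also get
\begin{equation}\label{eq:l2}
\|\h_{\ol K}\|_2^2\le b^{2-q}\|\h_{\ol K}\|_q^q\le b^{2-q}\|\h_K\|_q^q\le\|\h_K\|_2^2 .
\end{equation}

\emph{Step 2: counting.}
Define
\[
\theta=\frac{\|\h_K\|_2}{s\sqrt k}>0,\qquad S=K\cup\{i:|h_i|>\theta\}.
\]
By \eqref{eq:cone} and H\"older's inequality,
$\|\h_{\ol K}\|_q^q\le k^{1-q/2}\|\h_K\|_2^q=s^qk\,\theta^q$.
Since $\min\{1,a\}\le a^q$ for $a\ge0$,
\begin{equation}\label{eq:count}
|S|+\frac{\|\h_{\ol S}\|_1}{\theta}
=k+\sum_{i\notin K}\min\Bigl\{1,\frac{|h_i|}{\theta}\Bigr\}
\le k+s^qk=N .
\end{equation}

\emph{Step 3: one sparse vector.}
Let $\bu$ be given by Lemma~\ref{lem:greedy} for $\bv=\h_{\ol S}$ and $\w=(\I-\A^{\top}\A)\h_S$. It vanishes on $S$. By \eqref{eq:count} and $|S|\ge k$, we have $|S|+\|\bu\|_0\le\lceil N\rceil$ and
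\[
\|\bu\|_2^2\le\theta\|\h_{\ol S}\|_1\le s^qk\,\theta^2\le s^{q-2}\|\h_S\|_2^2 .
\]
Lemma~\ref{lem:rip}, applied to $\h_S$ and $\h_S+\bu$, now gives
\begin{align}
\|\h_S\|_2^2-\langle\A\h_S,\A\h\rangle
&=\langle\w,\h\rangle\le\langle\w,\h_S+\bu\rangle\nonumber\\
&\le\delta\|\h_S\|_2\sqrt{\|\h_S\|_2^2+\|\bu\|_2^2}\nonumber\\
&\le\gamma\|\h_S\|_2^2 .\label{eq:key}
\end{align}

\emph{Step 4: the three cases.}
Suppose that $\langle\A\h_S,\A\h\rangle\le\rho\|\h_S\|_2$ for some $\rho\ge0$. Then \eqref{eq:key} gives $\|\h_S\|_2\le\rho/(1-\gamma)$, and \eqref{eq:l2} gives $\|\h\|_2\le\sqrt2\|\h_S\|_2$. Hence
\begin{equation}\label{eq:err}
\|\hat\x-\x\|_2\le\|\h\|_2+\|\x_{\ol T}\|_2\le\frac{\sqrt2\,\rho}{1-\gamma}+\|\x_{\ol T}\|_2 .
\end{equation}
We read off $\rho$ from $\A\h=\z-(\y-\A\hat\x)+\A\x_{\ol T}$, using $\y-\A\hat\x\in\cB$ and the bound $|S|\le N$ in \eqref{eq:count}.
\begin{enumerate}
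\item In Theorem~\ref{thm:1}, $\x_{\ol T}=\0$ and $\A\h=\0$, so we take $\rho=0$.
\item In Theorem~\ref{thm:2},
$\langle\A\h_S,\A\h\rangle\le\sqrt{1+\delta}\,\|\h_S\|_2\|\A\h\|_2$, so we take
\[
\rho=\sqrt{1+\delta}\,\bigl(\epsilon+\eta+\sigma(\A)\|\x_{\ol T}\|_2\bigr).
\]
\item In Theorem~\ref{thm:3},
$\langle\A\h_S,\A\h\rangle\le\|\h_S\|_1\|\A^{\top}\A\h\|_\infty$ and $\|\h_S\|_1\le\sqrt N\|\h_S\|_2$, so we take
\[
\rho=\sqrt N\,\bigl(\epsilon+\eta+\sigma^2(\A)\|\x_{\ol T}\|_2\bigr).
\]
\end{enumerate}
In each case \eqref{eq:err} is the assertion of the theorem.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
The recovery theorems of Song and Xia follow, with their original constants, from the count \eqref{eq:count}, one greedy rearrangement, and a spectral norm bound for one submatrix of $\I-\A^{\top}\A$. At $q=1$ the same lines prove that the sharp condition of Cai and Zhang is sufficient. We have not addressed the optimality of \eqref{eq:ric} for $q<1$.

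\end{document}
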